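# The Semi-Dual of Entropic Unbalanced Optimal Transport Cannot Be Accelerated at Fixed Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider entropic Unbalanced Optimal Transport (UOT) with $n$ target points, marginal penalty $\rho$ and regularization $\varepsilon$, and let $\kappa=\rho/\varepsilon$. Its semi-dual has local condition number $\mathcal O(\kappa)$, so momentum methods need about $\sqrt\kappa$ iterations per digit once they are near the optimizer. We ask how many evaluations of the semi-dual are needed to get there, and show that the answer is $\tilde\Theta(\min\{n,\kappa\})$. Every randomized method that receives the exact derivatives of order at most $p$ needs $\Omega(\min\{n,\kappa/\ln(\kappa p)\})$ queries to reach a fixed constant accuracy, and $\mathcal O(\min\{n,\kappa/\ln(2p)\})$ queries suffice. For $n\ge\kappa$, Sinkhorn's algorithm is therefore optimal up to a logarithm, even among Newton and tensor methods. The result covers $\chi^2$ and KL target penalties as well as balanced transport. Because the semi-dual is real-analytic, the usual resisting oracles do not apply. We instead hide the optimizer in the source measure, using moment matching and an exponentially small random perturbation of the weights.

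## 1 Introduction

Entropic Optimal Transport (OT) and its unbalanced extension are usually solved by Sinkhorn's algorithm (Cuturi, 2013; Chizat et al., 2018). When the source is large or continuous, it is natural to eliminate the source potential and minimize the resulting *semi-dual*, a convex function of $n$ variables (Genevay et al., 2016). A Sinkhorn iteration costs one gradient of this function, and $\tilde{\mathcal O}(\kappa)$ iterations suffice in the unbalanced case (Pham et al., 2020).

Genans (2026) showed that the UOT semi-dual with a $\chi^2$ target penalty has a favorable geometry. It is strongly convex and generalized self-concordant, and its condition number at the optimizer does not grow with $n$. The adaptive Nesterov method (ANAG) of that paper takes $\tilde{\mathcal O}(\sqrt\kappa)$ iterations locally, whereas its stated global bound is $\tilde{\mathcal O}(\sqrt{n\kappa})$. The paper suggests that decreasing the regularization along the run might remove this initialization overhead.

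The overhead could come from the analysis, from the algorithm, or from the semi-dual itself. We therefore ask: *how many evaluations of the semi-dual and its derivatives does any method need before it reaches the local regime?*

General lower bounds for convex optimization do not answer this question. They rely on functions that can be modified in one region without changing elsewhere, whereas a semi-dual is real-analytic. For example, the classical hard function is a maximum of coordinates with unknown offsets. Its entropic version is the semi-dual of a one-point source, and a single exact gradient reveals all the offsets.

**Contributions.** We determine this complexity up to one logarithm.

- **A lower bound for all methods.** With exact derivatives up to order $p$, constant accuracy requires $\Omega(\min\{n,\kappa/\ln(\kappa p)\})$ queries (Theorem 4). We impose no span condition and no bound on the steps, and we allow randomization. Parallel queries do not help unless there are $\Omega(n)$ of them.

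- **Matching upper bounds.** The bound is tight up to a factor $\ln\kappa$ for every $p$. It is tight up to constants when $p$ is at least a fixed power of $\kappa$, or when $n\le\kappa/\ln(\kappa p)$ (Corollary 6).

- **Consequences for UOT solvers.** At $n\approx\kappa$, the global bound $\tilde{\mathcal O}(\sqrt{n\kappa})$ cannot be improved by any method working on the given semi-dual. A method allowed to change $\varepsilon$ reaches the same constant accuracy in $\mathcal O(\ln\kappa)$ queries, so varying the regularization can help exponentially (Corollary 7).

## 2 Background on the Semi-Dual and the Oracle Model

Let $\mu$ be a source measure on $\mathcal X$ and let $\nu=\sum_{k=1}^n\beta_k\delta_{y_k}$. Entropic UOT with a KL source penalty minimizes, over nonnegative measures $\pi$,
$$\int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi\mid\mu\otimes\nu)+\rho_1\mathrm{KL}(\pi_1\mid\mu)+\rho_2D_2(\pi_2\mid\nu).$$
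An infinite weight stands for a hard marginal constraint.

**The semi-dual.** For $g\in\mathbb R^n$, define
$$Z(x,g)=\sum_k\beta_ke^{(g_k-c(x,y_k))/\varepsilon},\qquad w_k(x,g)=\frac{\beta_ke^{(g_k-c(x,y_k))/\varepsilon}}{Z(x,g)}.$$
Let $\alpha=\varepsilon/(\varepsilon+\rho_1)$ and $\phi(z)=(z^\alpha-1)/\alpha$, with $\phi=\ln$ when $\alpha=0$. Up to an additive constant, the semi-dual is
$$\mathcal J(g)=\mathcal J_{\rm trans}(g)+\sum_k\beta_kh(g_k),\qquad \mathcal J_{\rm trans}(g)=\varepsilon\int\phi(Z(x,g))\,d\mu(x),\tag{1}$$
where $h$ is determined by $D_2$. It is convex, and $\nabla_k\mathcal J_{\rm trans}=\int Z^\alpha w_k\,d\mu$. We write $\mathcal J^\star$ for its minimum.

**Setting 1.** The measure $\mu$ is a probability measure, $\beta_k=1/n$, the cost takes values in $[0,\rho]$, and $\kappa:=\rho/\varepsilon\ge1$. One of the following holds.

- **($\chi^2$-target)** $\rho_2=\rho\le\rho_1\le\infty$ and $h(s)=s^2/(2\rho)-s$.
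- **(KL-target)** $\rho_2=\rho\le\rho_1\le\infty$ and $h(s)=\rho(e^{-s/\rho}-1)$.
- **(Balanced)** $\rho_1=\rho_2=\infty$ and $h(s)=-s$.

The first case is the main model of Genans (2026).

**Definition 2 (Methods).** A *method of order $p$ with $T$ rounds and $Q$ queries* submits a batch of points of $\mathbb R^n$ in each round, with at most $Q$ points in total. At each point it receives the exact value of $\mathcal J$ and of all its partial derivatives of order at most $p$. It then outputs a point $\hat g$. Its choices are arbitrary measurable functions of the previous answers, of a random seed, and of all the problem data except $\mu$.

This class contains Sinkhorn's algorithm, ANAG, and all momentum, quasi-Newton, Newton and tensor methods applied to (1). Let $\mathsf N_p(\delta)$ be the least $Q$ such that, for every $(\mathcal X,c)$, some method of order $p$ with $Q$ queries achieves $\mathcal J(\hat g)-\mathcal J^\star\le\delta\rho$ with probability at least $2/3$ for every $\mu$.

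**Lemma 3 (Localization).** (Proof in Appendix A.) *Minimizers of $\mathcal J$ exist and lie in $[-\rho,2\rho]^n$, up to adding a constant in the balanced case. On the box $\mathcal B=[-3\rho,3\rho]^n$ we have $\|\nabla\mathcal J_{\rm trans}\|_1\le e^3$ and $\|\nabla\mathcal J\|_1\le41$.*

For a $\chi^2$ target with uniform weights, Genans (2026) bounds the condition number of $\nabla^2\mathcal J(g^\star)$ by $1+\max_k(\rho-g_k^\star)/\varepsilon$. By Lemma 3, this is at most $1+2\kappa$ for every $\chi^2$-target instance of Setting 1.

## 3 The Oracle Complexity of the Semi-Dual

Throughout, $\delta_0=5\cdot10^{-5}$, and $C$ denotes an absolute constant that may change from line to line. We have not optimized the constants.

### 3.1 The Lower Bound

**Theorem 4 (No Global Acceleration).** (Proof in Section 4.) *There is an absolute constant $C_0$ with the following property. In any case of Setting 1, let $p\ge1$ and $1\le T\le Q$ be integers with*
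$$n\ge C_0Q,\qquad \kappa\ge C_0\,T\ln(2Qp).$$
*Then there are a finite set $\mathcal X$ and a cost $c$ such that every method of order $p$ with $T$ rounds and $Q$ queries satisfies, for some source $\mu$,*
$$\mathbb P\big(\mathcal J(\hat g)-\mathcal J^\star>\delta_0\rho\big)\ge 2/5 .$$

### 3.2 Matching Upper Bounds

**Proposition 5 (Upper Bounds).** (Proof in Appendix B.) *Let $0<\delta\le\delta_0$. Deterministic methods that do not know $(\mathcal X,c)$ find a point of $\mathcal B$ with gap at most $\delta\rho$ using:*

1. *$Cn\ln(1/\delta)$ first-order queries;*
2. *$C\kappa\ln(1/\delta)$ first-order queries for a $\chi^2$ or KL target, and $C\kappa\delta^{-1}\ln(1/\delta)$ in the balanced case;*
3. *$C(1+\kappa/\ln(2p))$ queries of order $p$, when $\delta=\delta_0$.*

The first two items are the standard guarantees for cutting planes and for Sinkhorn's algorithm. The third holds because derivatives up to order $p$ determine $\mathcal J$ accurately on a cube of radius proportional to $\varepsilon\ln p$.

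Applying Theorem 4 with $T=Q=\lfloor\min\{n,\kappa/\ln(2\kappa p)\}/C_0\rfloor$ gives the answer to our question.

**Corollary 6 (Oracle Complexity).** *If $\min\{n,\kappa/\ln(2\kappa p)\}\ge C_0$, then*
$$\frac1C\min\Big\{n,\frac{\kappa}{\ln(2\kappa p)}\Big\}\le \mathsf N_p(\delta_0)\le C\min\Big\{n,\frac{\kappa}{\ln(2p)}\Big\}.$$

The lower bound also holds for every $\delta\le\delta_0$. For UOT it is thus tight up to a factor $\ln\kappa\cdot\ln(1/\delta)$ at all such accuracies, for each fixed $p$.

### 3.3 Consequences for UOT Solvers

**Corollary 7.** (Proof in Appendix G.)

1. **(Burn-in.)** *Under the hypotheses of Theorem 4, every method has an instance on which, with probability at least $2/5$, no query comes within $\ell_\infty$-distance $10^{-6}\rho$ of a minimizer. The local condition number of this instance is at most $1+2\kappa$ for a $\chi^2$ target. In the balanced case it is at most $1.01$, modulo constant vectors.*
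2. **(Small sources.)** *For deterministic first-order methods, the source in Theorem 4 can be taken to have at most $404Q^2$ atoms. Such methods therefore need $\Omega(\min\{\sqrt{n_1},n_2,\kappa/\ln\kappa\})$ queries on discrete $n_1\times n_2$ problems.*
3. **(Changing $\varepsilon$.)** *A method that may query the semi-dual at a regularization of its choice reaches gap $\delta_0\rho$ for $\mathcal J$ with $C\ln(2n)$ first-order queries.*

**Remark.** Item 3 is the usual smoothing argument, and we record it for comparison. At $n=\lceil\kappa\rceil$, the same task costs $\mathcal O(\ln\kappa)$ gradients if $\varepsilon$ may be changed and $\Omega(\kappa/\ln\kappa)$ if it may not. A global $\tilde{\mathcal O}(\sqrt\kappa)$ rate must therefore use information beyond the derivatives of $\mathcal J$, as a decreasing regularization schedule does (Schmitzer, 2019).

## 4 The Hard Instance: Construction and Properties

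By rescaling, we take $\rho=1$ in this section and in the appendices.

The target points are split into groups. About half of the groups are *active* and have cost near $0$, and the others have cost $1$. Minimizing $\mathcal J$ requires telling them apart. Each active group has a random *level* that fixes its exact cost. We design the source so that a group looks inactive until some query gives it a non-negligible share of the mass. A method can then find a group in two ways. It can guess the level, which is unlikely. It can also make that group dominate all others, but each query has at most one dominant group.

### 4.1 Moment-Matched Sources

Fix the parameters
$$r=400Q,\quad m=200T,\quad \eta=10^{-6},\quad N=Q(p+1),\quad D=(rm)^2p,$$
$$\tau=\frac{\eta}{2r^2m},\qquad a=\frac{\tau}{4D^2},\qquad L=\frac{4000N}{a}.$$
Since $T\le Q$, we have $L\le(2Qp)^C$. We choose $C_0\ge400$ large enough that the hypotheses of Theorem 4 imply
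$$n\ge r,\qquad \varepsilon(m+2)\ln L\le\eta.\tag{2}$$

**Lemma 8 (Moment Matching).** (Proof in Appendix C.) *There are probability measures $P_0$ on $[0,1]$ and $P_1$ on $[a,1]$, each with at most $D+2$ atoms, that have the same moments up to degree $D$ and satisfy $P_0(\{0\})\ge1-\tau$ and $P_1(\{a\})\ge1-\tau$.*

**The cost.** Let $G$ be the union of the two supports and the grid $\{0,1/D,\dots,1\}$, so that $|G|\le4D$. The source space is $\mathcal X=G^{r\times m}$. Partition $[n]$ into groups $I_1,\dots,I_r$ whose sizes differ by at most one. Their weights $b_j=|I_j|/n$ lie in $[1/(2r),2/r]$. For $k\in I_j$, set
$$c(x,y_k)=-\varepsilon\ln K_j(x),\qquad K_j(x)=e^{-1/\varepsilon}+\sum_{\ell=1}^mL^{-\ell}x_{j\ell}.$$
As $e^{-1/\varepsilon}\le K_j\le1$, the cost lies in $[0,1]$. Moreover,
$$Z(x,g)=\sum_{j=1}^rK_j(x)u_j(g),\qquad u_j(g):=\sum_{k\in I_j}\beta_ke^{g_k/\varepsilon}>0.\tag{3}$$

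**The source.** Draw independent levels $\theta_1,\dots,\theta_r$. Each equals $\infty$ with probability $1/2$ and is otherwise uniform on $[m]$. Group $j$ is *active* if $\theta_j<\infty$. Let $\lambda_\theta$ be the product measure on $\mathcal X$ under which $x_{j\ell}$ has law $P_1$ if $\ell=\theta_j$, and law $P_0$ otherwise.

Let $U$ be the uniform measure on $\mathcal X$. Let $\xi$ be a standard Gaussian vector, independent of $\theta$, in the hyperplane $H\subset\mathbb R^{\mathcal X}$ of vectors with zero sum. Define
$$\mu=(1-\tau)\lambda_\theta+\tau U+\sigma\xi,\qquad \sigma=\tau/|\mathcal X|^2.\tag{4}$$
The randomness lies in the instance, and the oracle is exact.

Let $x^\theta$ be the point with $x^\theta_{j\ell}=a$ if $\ell=\theta_j$, and $x^\theta_{j\ell}=0$ otherwise. If $\|\xi\|_2\le|\mathcal X|$, then $\tau U+\sigma\xi\ge0$. In that case $\mu$ is a probability measure, and
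$$\mu(\{x^\theta\})\ge(1-\tau)^{rm+1}\ge1-\eta/r.\tag{5}$$
Formula (1) also makes sense for signed $\mu$. We extend the method arbitrarily to all sequences of answers, within its budgets, so that it can be run for every value of $\xi$.

### 4.2 What an Exact Oracle Cannot See

Moment matching makes certain answers exponentially close. This is not enough, because a method can amplify tiny differences by combining nearby queries. The next lemma controls all linear combinations at once, with no bound on their coefficients and no separation between the queries.

**Lemma 9 (Uniform Polynomial Approximation).** (Proof in Appendix D.) *Let $0<\gamma_1,\dots,\gamma_Q\le1/(4000N)$. Let $\psi(s)$ be any linear combination of the functions*
$$1,\qquad\phi(1+\gamma_ts),\qquad(1+\gamma_ts)^{\alpha-i}\qquad(1\le t\le Q,\ 1\le i\le p).$$
*Then its Taylor polynomial $\psi_D$ of degree $D$ at $0$ satisfies*
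$$\max_{[0,1]}|\psi-\psi_D|\le2\cdot4^{-D}\max_{0\le i\le D}|\psi(i/D)|.$$

With the convention $L^{-\infty}=0$, define
$$R_j(g)=\frac{u_j(g)}{\max_{i\ne j}L^{-\theta_i}u_i(g)}\in(0,\infty].$$
This quantity does not depend on $\theta_j$. We say that a query $g$ *reaches* $(j,\ell)$ if $R_j(g)>L^{\ell-1}$.

**Proposition 10 (Indistinguishability).** (Proof in Appendix E.) *Fix the seed, a group $j$, a level $\ell\in[m]$, and the other levels $(\theta_i)_{i\ne j}$. Stop the method, without answering, at the first batch that contains a query reaching $(j,\ell)$. The laws of the resulting list of answers under $\theta_j=\ell$ and under $\theta_j=\infty$ are within $1/100$ in total variation.*

### 4.3 From Hidden Labels to the Objective Gap

**Proposition 11 (The Labels Stay Hidden).** *Suppose that a method with $T$ rounds and $Q$ queries labels each group as active or inactive. Then the expected fraction of wrong labels is at least $0.49$.*

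*Proof.* It suffices to treat a fixed seed. Say that an active group $j$ *leads* at $g$ if $R_j(g)>L^{\theta_j}$. This means that $j$ is the unique maximizer of $L^{-\theta_i}u_i(g)$, so each query has at most one leader. Let $F_j$ be the event that $j$ leads at some query, and let $A_j$ be the event that $j$ is labeled active. Then $\sum_j\mathbb P(F_j)\le Q$.

Fix $j$ and the other levels, and write $\mathbb P_\ell$ for the law given $\theta_j=\ell$. Let $R^t$ be the largest value of $R_j$ on the batch of round $t$. Let $E_\ell$ be the event that one of the following occurs:

- no query reaches $(j,\ell)$, and $A_j$ holds;
- some round reaches $(j,\ell)$, and the first such round $t$ has $R^t\le L^\ell$.

The event $E_\ell$ is determined by the stopped list of answers. Under $\mathbb P_\ell$ we have $A_j\subset E_\ell\cup F_j$. Proposition 10 therefore gives
$$\mathbb P_\ell(A_j)\le\mathbb P_\ell(F_j)+0.01+\mathbb P_\infty(A_j)+\mathbb P_\infty\big(\exists t:\ L^{\ell-1}<R^t\le L^\ell\big).$$
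In any run, the last event holds for at most $T$ values of $\ell$. Averaging over $\ell\in[m]$, over the other levels and over $j$, we obtain
$$\frac1r\sum_j\big[\mathbb P(A_j\mid\theta_j<\infty)-\mathbb P(A_j\mid\theta_j=\infty)\big]\le\frac{2Q}r+0.01+\frac Tm=0.02.$$
Each group is active with probability $1/2$, so the expected fraction of errors is at least $(1-0.02)/2$. $\square$

We read labels from $\hat g$ as follows. Average $\hat g$ within each group. In the balanced case, also subtract its overall mean. Label a group active if the resulting value is negative. Let $b_\infty=\sum_{j:\theta_j=\infty}b_j$.

**Lemma 12 (Wrong Labels Are Costly).** (Proof in Appendix F.) *Suppose that $\|\xi\|_2\le|\mathcal X|$ and $b_\infty\in[1/3,2/3]$. If at least $r/10$ of the labels read from $\hat g$ are wrong, then $\mathcal J(\hat g)-\mathcal J^\star>\delta_0$.*

**Proof of Theorem 4.** By Proposition 11, at least $r/10$ labels are wrong with probability at least $(0.49-0.1)/0.9>0.43$. Markov's inequality gives $\mathbb P(\|\xi\|_2>|\mathcal X|)\le1/|\mathcal X|\le0.01$. Since $\sum_jb_j^2\le2/r$, Hoeffding's inequality gives $\mathbb P(|b_\infty-1/2|>1/6)\le2e^{-r/36}\le0.01$.

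All the hypotheses of Lemma 12 thus hold with probability at least $0.41$. Hence there is a fixed pair $(\theta,\xi)$ for which $\mu$ is a probability measure and the method fails with probability at least $2/5$ over its seed. $\square$

## Comparison to the literature

**Transport and scaling algorithms.** The rates for Sinkhorn's algorithm in Proposition 5 are known in essence (Chizat et al., 2018; Dvurechensky et al., 2018; Séjourné et al., 2019; Pham et al., 2020). Momentum gives local acceleration for UOT (Genans, 2026) and for balanced OT (Chen and Xu, 2026), and both of these methods fall under Definition 2. Our order-$p$ upper bound follows the scheme of box-constrained Newton methods (Cohen et al., 2017; Allen-Zhu et al., 2017). Access through $\nabla\mathcal J$ is the entropic counterpart of the aggregate demand oracle of Paes Leme and Wong (2017).

The closest lower bound is due to He (2026). It gives $n\times n$ scaling problems with constant spectral gap and logarithmic scaling radius $\Theta(n)$ on which marginal error $n^{-2}$ requires $\Omega(n)$ iterations. It applies to Sinkhorn's algorithm and to methods whose updates change each entry by a bounded factor. Theorem 4 has no restriction on the updates and holds at constant accuracy, but it uses a larger source. To our knowledge, it is the first lower bound polynomial in $1/\varepsilon$ for arbitrary methods on a transport semi-dual.

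| Result | Objectives | Methods | Queries |
|---|---|---|---|
| Pham et al. (2020) | UOT | Sinkhorn | $\tilde{\mathcal O}(\kappa)$ |
| Genans (2026) | UOT semi-dual | ANAG | $\tilde{\mathcal O}(\sqrt\kappa)$ local, $\tilde{\mathcal O}(\sqrt{n\kappa})$ global |
| He (2026) | Balanced scaling | Bounded updates | $\Omega(\kappa)$ at $n\asymp\kappa$ |
| Guzmán and Nemirovski (2015) | All $\ell_\infty$-smooth convex functions | Deterministic, local oracle | $\tilde\Omega(\min\{n,\kappa\})$ |
| **Corollary 6** | **UOT and OT semi-duals** | **Randomized, any fixed order** | $\tilde\Theta(\min\{n,\kappa\})$ |

**Oracle lower bounds.** Acceleration is impossible for general smooth convex functions on a high-dimensional cube (Guzmán and Nemirovski, 2015; Diakonikolas and Guzmán, 2020), and for functions that are smooth relative to the entropy (Aguirre and Ostrovskii, 2026). Those results concern much larger classes of functions than (1).

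Our proof borrows three ideas. Hidden offsets that are uncovered one level at a time go back to Nemirovski (1994). Moment-matched measures obtained by duality with polynomial approximation are standard in functional estimation (Lepski et al., 1999; Wu and Yang, 2019). Viewing adaptive exact measurements of a Gaussian-perturbed signal as Gaussian channels is familiar from sparse recovery (Price and Woodruff, 2013). The new steps are the source (4) and Lemma 9, which together make these ideas work for exact derivatives of an analytic transport objective.

## 5 Conclusion

Reaching the local regime of the entropic semi-dual takes $\tilde\Theta(\min\{n,\rho/\varepsilon\})$ evaluations in the worst case. At fixed $\varepsilon$, no choice of step sizes or momentum, and no use of derivatives of fixed order, removes this cost.

The result concerns queries and is not a lower bound on running time. It does not constrain methods that sample from $\mu$, control the source potential separately, or read a discrete instance directly, as almost-linear-time flow algorithms do (Chen et al., 2022).

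Three questions remain open. The first is the factor $\ln\kappa$ for small $p$. The second is whether sources of polynomial size suffice against randomized methods, since ours has exponentially many atoms. The third is the $\chi^2$ *source* penalty, which lacks the homogeneity of $\phi$ used in our proof.

---

# Appendix

**Notation.** Recall that $\rho=1$. Put $\tilde\rho=\rho_1+\varepsilon>1$ and $\Phi(s)=\tilde\rho(e^{s/\tilde\rho}-1)$, with $\Phi(s)=s$ if $\tilde\rho=\infty$. Then $\mathcal J_{\rm trans}=\int\Phi(\varepsilon\ln Z)\,d\mu$. We use the identities
$$\phi(Yz)=\phi(Y)+Y^\alpha\phi(z),\qquad\phi(1+s)=\sum_{d\ge1}\phi_ds^d\quad(|s|<1),\tag{6}$$
where $\phi_d=(\alpha-1)\cdots(\alpha-d+1)/d!$. Since $0\le\alpha\le1/2$, the numbers $|\phi_d|$ are positive and nonincreasing, and $\phi_1=1$.

## A Proof of Lemma 3: Localization

Since $\Phi(s)\ge s$, we have $\mathcal J_{\rm trans}(g)\ge\max_kg_k-1-\varepsilon\ln n$. In the balanced case this makes $\mathcal J$ coercive modulo constants. In the other cases it makes $\mathcal J$ coercive, because $s+h(s)\to\infty$ as $|s|\to\infty$. So minimizers exist.

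At a minimizer $g$,
$$q_k:=\int Z^{\alpha-1}e^{(g_k-c(x,y_k))/\varepsilon}\,d\mu=-h'(g_k).\tag{7}$$
If $g_k>g_l+1$, then $q_k>q_l$, which contradicts the convexity of $h$. Hence $\max g-\min g\le1$, and this settles the balanced case.

In the other cases, note that $\sum_k\beta_kq_k=\int Z^\alpha d\mu$. If every $g_k<0$, this integral is at most $1$ while every $-h'(g_k)>1$. If every $g_k>1$, it is at least $1$ while every $-h'(g_k)<1$. Both contradict (7). Thus $\max g\ge0$ and $\min g\le1$, so $g\in[-1,2]^n$.

On $\mathcal B$ we have $Z^\alpha\le e^{3/\tilde\rho}\le e^3$ and $|h'|\le e^3$. This gives both gradient bounds. $\square$

## B Proof of Proposition 5: Upper Bounds

Write $\Delta(g)=\mathcal J(g)-\mathcal J^\star$, and fix a minimizer $g^\star\in\mathcal B$. By Lemma 3, $\Delta\le246$ on $\mathcal B$.

**Item 1.** For a convex function with values in $[-B,B]$ on a convex body in $\mathbb R^n$, the center of gravity method has gap at most $2B(1-1/e)^{t/n}$ after $t$ first-order queries (Bubeck, 2015, Theorem 2.1). Apply this on $\mathcal B$.

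**Item 2.** By (6), with $Z$ and $w$ evaluated at $g$,
$$\mathcal J_{\rm trans}(g+v)-\mathcal J_{\rm trans}(g)=\varepsilon\int Z^\alpha\,\phi\Big(\sum_kw_ke^{v_k/\varepsilon}\Big)d\mu.\tag{8}$$
Since $\phi(z)\le z-1$, this is at most $\varepsilon\sum_k\nabla_k\mathcal J_{\rm trans}(g)(e^{v_k/\varepsilon}-1)$. Let $g^+$ minimize the resulting upper bound on $\mathcal J$ over $\mathcal B$. This is a Sinkhorn step clipped to $\mathcal B$.

Compare $g^+$ with $g+v$ for $v=t(g^\star-g)$ and $t=\delta\varepsilon/(72e^3)$. We have $\|v\|_\infty\le6t\le\varepsilon$, and $e^s-1\le s+s^2$ for $|s|\le1$. By convexity and Lemma 3,
$$\Delta(g^+)\le(1-t)\Delta(g)+36e^3t^2/\varepsilon=(1-t)\Delta(g)+t\delta/2.\tag{9}$$
So $Ct^{-1}\ln(1/\delta)$ steps suffice in every case of Setting 1.

For a $\chi^2$ or KL target, $g_k^+$ is the clipping to $[-3,3]$ of the solution $s$ of
$$s-\varepsilon\ln(-h'(s))=-\varepsilon\ln\int Z(x,g)^{\alpha-1}e^{-c(x,y_k)/\varepsilon}d\mu.$$
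The right side is $1$-Lipschitz in $g$ for $\|\cdot\|_\infty$. The left side is increasing, with derivative at least $1+\varepsilon/4$ at every $s\ge-3$ in its domain. The step therefore contracts toward its fixed point $g^\star$ by the factor $(1+\varepsilon/4)^{-1}$. By Lemma 3, $C\kappa\ln(1/\delta)$ steps suffice.

**Item 3.** By item 2, we may assume that $p$ exceeds a large absolute constant. View (8) as a function of $z_k=e^{v_k/\varepsilon}$. Its derivative of order $d$ at $z=\mathbf 1$ is $\varepsilon\,d!\,\phi_d\int Z^\alpha w^{\otimes d}d\mu$. Since $\phi_d\ne0$ and $\sum_kw_k=1$, one query at $g$ determines $\int Z^\alpha q(\langle w,z\rangle)\,d\mu$ for every $z$ and every polynomial $q$ of degree at most $p$.

Let $R=\min\{6,\frac\varepsilon4\ln p\}$ and $\Lambda=e^{R/\varepsilon}\le p^{1/4}$. If $\|v\|_\infty\le R$, then $\langle w,z\rangle\in[1/\Lambda,\Lambda]$. By (6), the Taylor polynomial of $\phi$ of degree $p$ at $\Lambda$ has error at most
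$$\Lambda\sum_{d>p}(1-\Lambda^{-2})^d\le pe^{-\sqrt p}$$
on this interval. So the query determines $\mathcal J(g+v)$ to within $\varepsilon e^3pe^{-\sqrt p}$ for all such $v$.

Minimize this model over $\{g+v\in\mathcal B:\|v\|_\infty\le R\}$. With $t=R/6\ge\varepsilon$, comparison with $v=t(g^\star-g)$ gives
$$\Delta(g^+)\le(1-t)\Delta(g)+2\varepsilon e^3pe^{-\sqrt p}\le(1-t)\Delta(g)+t\delta_0/2.$$
Hence $C/t\le C(1+\kappa/\ln p)$ steps suffice. $\square$

## C Proof of Lemma 8: Moment Matching

Let $q$ be a polynomial of degree at most $D$. Put $M=\max_{[a,1]}|q|$ and $M'=\max_{[0,1]}|q|$. The Markov brothers' inequality gives $|q'|\le2D^2M'$ on $[0,1]$. Hence $M'\le M+2D^2aM'$, so $M'\le2M$ and
$$|q(a)-q(0)|\le4D^2aM=\tau M.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\zeta$ on $[a,1]$, of total variation norm at most $\tau$, with $q(a)-q(0)=\int q\,d\zeta$ for all such $q$.

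Taking $q=1$ shows that its positive and negative parts $\zeta^\pm$ have the same mass $z\le\tau$. By Carathéodory's theorem, each part can be replaced by a nonnegative measure on $[a,1]$ with at most $D+1$ atoms and the same moments of degree $0,\dots,D$. The measures
$$P_0=\frac{\delta_0+\zeta^+}{1+z},\qquad P_1=\frac{\delta_a+\zeta^-}{1+z}$$
have the required properties. Here $\delta_0$ and $\delta_a$ denote Dirac masses. $\square$

## D Proof of Lemma 9: Uniform Polynomial Approximation

**The Taylor coefficients satisfy a short recurrence.** For $d\ge1$ and $i\ge1$,
$$\binom{\alpha-1}{d}=\phi_d\,(\alpha-d),\qquad\binom{\alpha-i-1}{d}=\binom{\alpha-i}{d}\frac{\alpha-i-d}{\alpha-i}.$$
Thus $\binom{\alpha-i}{d}$ equals $\phi_d$ times a polynomial in $d$ of degree $i$. It follows that, on $[0,1]$,
$$\psi(s)=\psi(0)+\sum_{d\ge1}\phi_dS_ds^d,\qquad S_d=\sum_{t=1}^Qq_t(d)\gamma_t^d,$$
where each $q_t$ is a polynomial of degree at most $p$.

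Let $\omega=44^{-2}$, so that $\gamma_t/\omega\le1/(2N)$. The sequence $(\omega^{-d}S_d)_{d\ge1}$ satisfies the linear recurrence of order $N$ with characteristic polynomial $\prod_t(X-\gamma_t/\omega)^{p+1}$. The non-leading coefficients of this polynomial have absolute sum at most $(1+\frac1{2N})^N-1<1$. By induction,
$$\omega^{-d}|S_d|\le\max_{1\le i\le N}\omega^{-i}|S_i|\qquad\text{for all }d\ge1.$$

Set $A=\max_{1\le i\le N}|\phi_iS_i|$. Since $|\phi_d|$ is nonincreasing, $|\phi_dS_d|\le\omega^{d-N}A$ for $d>N$. As $D\ge2N$,
$$E:=\max_{[0,1]}|\psi-\psi_D|\le A\sum_{d>D}\omega^{d-N}\le A\,\omega^{D/2}=44^{-D}A.\tag{10}$$

**The grid values control the first coefficients.** The Lagrange polynomial for the node $i/D$ is $\prod_{k\ne i}(Ds-k)/(i-k)$. Its coefficients have absolute sum at most $(2D)^D/(i!\,(D-i)!)$. Summing over $i$ gives $(4D)^D/D!\le(4e)^D\le11^D$.

Let $M=\max_i|\psi(i/D)|$. The polynomial $\psi_D$ is bounded by $M+E$ on the grid, and $A$ is the absolute value of one of its coefficients. Hence $A\le11^D(M+E)$. Together with (10), this gives $E\le4^{-D}(M+E)$, and so $E\le2\cdot4^{-D}M$. $\square$

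## E Proof of Proposition 10: Indistinguishability

Up to known terms, each number returned at a query $g$ is $\varepsilon\int\partial\phi(Z(x,g))\,d\mu(x)$, where $\partial$ is a partial derivative in $g$ of order between $0$ and $p$.

Take any set of at most $Q$ queries that do not reach $(j,\ell)$. Let $V\subset\mathbb R^{\mathcal X}$ be spanned by the constants and by the functions $x\mapsto\partial\phi(Z(x,g))$ for these queries. Let $\lambda$ and $\lambda'$ be the measures $\lambda_\theta$ with $\theta_j=\ell$ and $\theta_j=\infty$, respectively.

**Step 1: the two sources nearly agree on $V$.** We claim that
$$|\langle\Psi,\lambda-\lambda'\rangle|\le2^{-D}\|\Psi\|_2\qquad\text{for all }\Psi\in V.\tag{11}$$

The product measures $\lambda$ and $\lambda'$ differ only in the coordinate $s=x_{j\ell}$. Fix all the other coordinates at values in the supports of their laws. For one of our queries $g$, equation (3) gives $Z=Y(1+\gamma s)$, where $Y$ is the value at $s=0$ and $\gamma=L^{-\ell}u_j(g)/Y$.

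Every active group $i\ne j$ has $x_{i\theta_i}\ge a$, so $Y\ge a\max_{i\ne j}L^{-\theta_i}u_i(g)$. Since $g$ does not reach $(j,\ell)$,
$$0<\gamma\le\frac{L^{-\ell}R_j(g)}a\le\frac1{aL}=\frac1{4000N}.$$

By the chain rule, $\partial\phi(Z)$ is a linear combination of products $\phi^{(q)}(Z)K_{j_1}\cdots K_{j_q}$ with $0\le q\le p$. Its coefficients do not depend on $x$. Write $z=1+\gamma s$.

- If $q=0$, the product is $\phi(Y)+Y^\alpha\phi(z)$.
- If $q\ge1$, it is $z^{\alpha-q}$ times a polynomial of degree at most $q$ in $z$. It is thus a combination of $z^{\alpha-1},\dots,z^{\alpha-q}$ and $z^\alpha=1+\alpha\phi(z)$.

Consequently, as a function of $s\in G$, any $\Psi\in V$ agrees with a function $\psi$ of the form in Lemma 9. The measures $P_0$ and $P_1$ give the same integral to $\psi_D$, and the grid lies in $G$. Therefore
$$\Big|\int\psi\,d(P_1-P_0)\Big|\le4^{1-D}\|\Psi\|_\infty\le2^{-D}\|\Psi\|_2.$$
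Averaging over the other coordinates proves (11).

**Step 2: the Gaussian term hides the difference.** Put $y=\mu-U\in H$. Under the two hypotheses, $y=v+\sigma\xi$ and $y=v'+\sigma\xi$, where $v-v'=(1-\tau)(\lambda-\lambda')$.

List the scalar answers of the stopped run in order. Each is equivalent to $\langle\Psi,y\rangle$, where $\Psi$ is the corresponding function centered to lie in $H$. Apply Gram–Schmidt in this order, discarding functions in the span of earlier ones. This gives orthonormal vectors $e_1,e_2,\dots$. The list of answers is a function of the numbers $\langle e_i,y\rangle$, and the same function under both hypotheses. Both $e_i$ and the decision to stop are determined by the earlier numbers.

By induction, conditionally on the earlier numbers, the component of $\xi$ orthogonal to $e_1,\dots,e_{i-1}$ is standard Gaussian on that subspace of $H$. So $\langle e_i,y\rangle$ is conditionally Gaussian with variance $\sigma^2$, and its mean is $\langle e_i,v\rangle$ or $\langle e_i,v'\rangle$.

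In every stopped run, the vectors $e_i$ lie in a space $V$ as in Step 1. Hence (11) gives $\sum_i\langle e_i,v-v'\rangle^2\le4^{-D}$. By the chain rule for relative entropy, the KL divergence between the two laws is at most
$$\frac1{2\sigma^2}\,\mathbb E\sum_i\langle e_i,v-v'\rangle^2\le\frac{4^{-D}}{2\sigma^2}.$$
Pinsker's inequality bounds the total variation distance by $2^{-D}/(2\sigma)$.

Finally, $|\mathcal X|\le(4D)^{rm}$, $rm\le\sqrt D$ and $r^2m\le D$. Therefore
$$\frac{2^{-D}}{2\sigma}\le10^6\,D\,(4D)^{2\sqrt D}\,2^{-D}\le\frac1{100},$$
where the last inequality holds because $D\ge(8\cdot10^4)^2$. $\square$

## F Proof of Lemma 12: Wrong Labels Are Costly

The function $\mathcal J$ is convex and invariant under permutations within groups, so averaging $\hat g$ within groups does not increase it. In the balanced case, subtracting the mean leaves it unchanged. Let $g\in\mathbb R^r$ be the resulting vector of group values.

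**An ideal objective.** Let $\bar c_j=0$ for active groups and $\bar c_j=1$ for inactive ones. Define
$$s(g)=\max_j(g_j-\bar c_j),\qquad\bar{\mathcal J}(g)=\Phi(s(g))+\sum_jb_jh(g_j).$$
At $x^\theta$, inactive groups have cost exactly $1$, and active groups have cost at most $\varepsilon(m+1)\ln L$. Also $b_j\ge1/(2r)\ge1/L$. By (2), the difference $|\varepsilon\ln Z(x,g)-s(g)|$ is at most $\eta$ at $x=x^\theta$, and at most $2$ at every $x$.

We have $\Phi(s+t)-\Phi(s)=e^{s/\tilde\rho}\Phi(t)$, and $|\Phi(t)|\le4|t|$ for $|t|\le2$. With (5), this gives, for every $g\in\mathbb R^r$,
$$|\mathcal J(g)-\bar{\mathcal J}(g)|\le(4\eta+8\eta/r)\,e^{s(g)/\tilde\rho}\le5\eta\,e^{s(g)/\tilde\rho}.\tag{12}$$

**Its minimizer.** Let $g_j^\circ=s^\circ+\bar c_j$, where $s^\circ$ solves $\Phi'(s^\circ)=-\sum_jb_jh'(s^\circ+\bar c_j)$. The three cases are as follows.

- For a $\chi^2$ target, $e^{s^\circ/\tilde\rho}+s^\circ=1-b_\infty$, so $s^\circ\in[-2/3,-1/6]$.
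- For a KL target, $s^\circ=\ln(1-b_\infty+b_\infty/e)/(1+1/\tilde\rho)\in[-2/3,-1/9]$.
- In the balanced case every value solves the equation, and we take $s^\circ=-b_\infty$.

In all cases $1/9\le|g_j^\circ|\le1$, and $g_j^\circ<0$ exactly for the active groups. Put $q_j=-h'(g_j^\circ)\ge0$, and let $D_h$ be the Bregman divergence of $h$. The convexity of $\Phi$ gives
$$\Gamma:=\bar{\mathcal J}(g)-\bar{\mathcal J}(g^\circ)\ge\sum_jb_jq_j\big(s(g)+\bar c_j-g_j\big)+\sum_jb_jD_h(g_j,g_j^\circ).\tag{13}$$
This holds for every $g$, and every term on the right is nonnegative. So $g^\circ$ minimizes $\bar{\mathcal J}$.

**The ideal gap is at least $10^{-4}$.** The wrongly labeled groups have total weight at least $1/20$. For each of them, $0$ lies between $g_j$ and $g_j^\circ$.

For a $\chi^2$ or KL target, $h''\ge1/e$ on $[-1,1]$. Each wrong group then has $D_h(g_j,g_j^\circ)\ge D_h(0,g_j^\circ)\ge1/(162e)$. Hence $\Gamma\ge1/(3240e)>10^{-4}$.

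In the balanced case, $\sum_jb_jg_j=0$, so
$$\Gamma=s(g)-s^\circ=\sum_jb_j|s(g)+\bar c_j-g_j|.$$
The triangle inequality gives $2\Gamma\ge\sum_jb_j|g_j-g_j^\circ|\ge1/180$, and again $\Gamma>10^{-4}$.

**Back to $\mathcal J$.** We claim that $e^{s(g)/\tilde\rho}\le2+\Gamma$. This is clear if $\tilde\rho=\infty$. Otherwise $h\ge-1$ and $\bar{\mathcal J}(g^\circ)\le\bar{\mathcal J}(0)=0$. Thus $\Phi(s(g))\le\Gamma+1$, and $e^{s(g)/\tilde\rho}=1+\Phi(s(g))/\tilde\rho\le2+\Gamma$.

Since $s^\circ<0$, applying (12) at $g$ and at $g^\circ$ gives
$$\mathcal J(\hat g)-\mathcal J^\star\ge\mathcal J(g)-\mathcal J(g^\circ)\ge\Gamma-5\eta(3+\Gamma)>5\cdot10^{-5}.\qquad\square$$

## G Proof of Corollary 7

**Item 1.** Modify the method so that it outputs its query with the smallest value of $\mathcal J$. By Lemma 3, a query within distance $10^{-6}$ of a minimizer has gap at most $41\cdot10^{-6}<\delta_0$. The first claim then follows from Theorem 4. The bound $1+2\kappa$ was noted in Section 2.

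In the balanced case,
$$\varepsilon\,v^\top\nabla^2\mathcal J(g^\star)\,v=\int\min_{t\in\mathbb R}\sum_kw_k(x,g^\star)(v_k-t)^2\,d\mu(x).$$
Since $\int w_k\,d\mu=\beta_k$, this is at most $\mathrm{Var}_\nu(v)$.

By (7), $g^\star$ is constant on groups, so $w_k\le1/|I_j|\le2r\beta_k$ for $k\in I_j$. By (5), the atoms other than $x^\theta$ contribute at most $2\eta\beta_k$ to $\int w_k\,d\mu$. Hence $\mu(\{x^\theta\})\,w_k(x^\theta,g^\star)\ge(1-2\eta)\beta_k$, and the quadratic form is at least $(1-2\eta)\mathrm{Var}_\nu(v)$. The condition number modulo constants is therefore at most $1/(1-2\eta)\le1.01$.

**Item 2.** Take a source $\mu$ from Section 4 on which the deterministic method fails, and a minimizer $g^\star$ for it. By (3), each first-order answer is determined by $r+1$ integrals against $\mu$, namely those of $\phi(Z)$ and of $\phi'(Z)K_j$ for $j\le r$. Two more integrals determine $\mathcal J(\hat g)$ and $\mathcal J(g^\star)$.

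By Carathéodory's theorem, some probability measure with at most $Q(r+1)+3\le404Q^2$ atoms gives the same values to all these integrals. On this source the method receives the same answers and returns the same $\hat g$. Its gap is at least $\mathcal J(\hat g)-\mathcal J(g^\star)>\delta_0$.

**Item 3.** Let $\mathcal J'$ be the semi-dual (1) at a regularization $\varepsilon'\in[\varepsilon,1]$. On $\mathcal B$, the quantity $\varepsilon\ln Z$ and its counterpart at $\varepsilon'$ both lie in $[-4,3]$. Both are within $\varepsilon'\ln n$ of $\max_k(g_k-c(x,y_k))$. The map $(t,s)\mapsto t(e^{s/t}-1)$ is Lipschitz on $\{t\ge1,\ |s|\le4\}$. Hence $|\mathcal J-\mathcal J'|\le C_1\varepsilon'\ln(2n)$ on $\mathcal B$, for an absolute constant $C_1\ge1$.

Take $\varepsilon'=\max\{\varepsilon,\ \delta_0/(4C_1\ln(2n))\}$. Then $|\mathcal J-\mathcal J'|\le\delta_0/4$ on $\mathcal B$, and both functions have a minimizer in $\mathcal B$. By item 2 of Proposition 5, $C/\varepsilon'\le C\ln(2n)$ queries minimize $\mathcal J'$ to within $\delta_0/2$. The resulting point minimizes $\mathcal J$ to within $\delta_0$. $\square$
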